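# Exponential Worst-Case Cost of Exact Block Minimization in Any Fixed Order Over a Simplex with Bounded Increments

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A smooth convex function is to be minimized over an ordered simplex with fixed ends and bounded increments. In terms of the increments, this set is the cube $[0,1]^n$ cut by the equation $\sum y_i=\lfloor n/2\rfloor$. Each step minimizes exactly over at most $q$ increments, following a schedule fixed in advance.

We prove that for every such schedule there are a strictly convex function with 1-Lipschitz gradient and a starting point for which the error, initially at most 2, exceeds $1/2$ for $2^{c(n-q)}/n$ steps. Here $c>0$ is an absolute constant. If the schedule has period at most $2^{c(n-q)}/n^3$, there is a smooth convex function on which the values never approach the minimum, although every step has a unique solution. Conversely, an explicit schedule of period at most $(q+2)2^{n-q}$ converges in value for every continuously differentiable convex function. The least worst-case number of steps and the least convergent period are both $2^{\Theta(n-q)}$, up to factors polynomial in $n$.

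## 1. INTRODUCTION

Saunders and Crawford [1], led by the estimation of a convex failure rate, minimized a strictly convex function over $x_1\le\cdots\le x_n$ by a procedure which makes no choices. It runs through the blocks $x_j,\dots,x_k$ in a fixed order and shifts each one by the best admissible amount. In terms of the increments $y_i=x_i-x_{i-1}$, a shift alters only $y_j$ and $y_{k+1}$ and preserves their sum.

Suppose that the ends are fixed and that the increments are also bounded above, as happens when the curvature of the failure rate is restricted. The typical feasible set is then

$$S=\Big\{y\in[0,1]^n:\ \sum_{i=1}^n y_i=\lfloor n/2\rfloor\Big\}. \tag{1.1}$$

After a reflection of half the coordinates, $S$ is also the feasible set of the dual support vector problem with balanced classes. There, exact minimization over a pair is the step of Platt's method [2].

On a product of convex sets a fixed order is a safe choice. Convergence goes back to Warga [3] and Zadeh [4], and Hong, Wang, Razaviyayn and Luo [5] obtain an error $O(1/k)$ after $k$ sweeps for convex functions with Lipschitz gradient. The cycling example of Powell [6] is not convex. In the convex example of Bolte and Pauwels [7], it is the points and not the values which fail to converge. Sun and Ye [8] show that the cyclic order can lose a factor of order $n^2$ against random selection on quadratics, and they ask whether a gap exists for all deterministic orders.

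For sets such as $S$, Beck [9] obtains rates by selecting the pair from the gradient, and Necoara and Patrascu [10] by selecting it at random. Lucidi, Palagi, Risi and Sciandrone [11], whose work is the closest to ours, prove convergence with working sets fixed in advance, but add a proximal term to the subproblems. Cristofari [12] and Lee and Yun [13] choose one member of each pair from the current point, and assume that some coordinate always lies strictly between its bounds. Mazumder and Wang [14] cycle through the vertices of the polytope, of which $S$ has exponentially many.

These results leave open whether some well designed fixed order, with exact steps and no safeguard, is efficient on $S$. We show that none is. With working sets of size at most $q$, every schedule needs more than $2^{c(n-q)}/n$ steps to reach a fixed accuracy on some smooth strictly convex function (Theorem 4). Every period of length at most $2^{c(n-q)}/n^3$ fails altogether on some smooth convex function (Theorem 5). The exponent $n-q$ is of the right order (Theorem 6). By contrast, $O(n^3)$ randomly drawn pairs reach the same accuracy in expectation on the same functions.

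The proofs rest on a game. One unit of surplus and one unit of deficit move among the coordinates, and substantial progress is made only when they lie in the same working set. The main task is to show that they can avoid each other for an exponentially long time.

## 2. THE ITERATION AND ITS EVASIONS

Throughout, $n\ge3$, $2\le q\le n$, and $c=10^{-4}$. Norms are Euclidean in the variables $y$, and $y(A)=\sum_{i\in A}y_i$. The minimum of $f$ over $S$ is $f^*$.

A *schedule* is a sequence $W_1,W_2,\dots$ of subsets of $\{1,\dots,n\}$. We say that $W_t$ is *called* at step $t$. From $y^0\in S$ the iteration is

$$y^t\in\operatorname{argmin}\{f(y):\ y\in S,\ \ y_i=y_i^{t-1}\text{ for } i\notin W_t\}. \tag{2.1}$$

**Definition:** A *cloud* on the time interval $[t_0,t]$ is a sequence $K_{t_0},\dots,K_t$ of sets of indices, together with a colour, red or blue, for each index it uses. An index has the same colour at all times. We require that $K_t$ contain both colours, and that for $t_0<\tau\le t$:

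1° $K_\tau\setminus W_\tau\subset K_{\tau-1}$;

2° if $K_\tau\cap W_\tau$ is not empty, it has a single colour, and that colour occurs in $K_{\tau-1}\cap W_\tau$.

It follows that every $K_\tau$ contains both colours. An *evasion* is a cloud in which every $K_\tau$ has two elements.

An evasion is thus the motion of a red marker and a blue marker. A marker outside the called set stays where it is. A marker inside it may move to any index of its own colour in that set. The two markers are never both in the called set.

Clouds may be *joined*. If $K$ ends at time $t$, $K'$ begins at time $t$, $K'_t\subset K_t$, and their colours agree, then $K$ followed by $K'_{t+1},K'_{t+2},\dots$ is a cloud.

**LEMMA 1:** Every cloud contains an evasion on the same interval.

**PROOF:** Choose a red and a blue index in the last set and go backward. At step $\tau$, keep a marker which is outside $W_\tau$, as 1° permits. Move a marker which is inside $W_\tau$ to an index of its colour in $K_{\tau-1}\cap W_\tau$, as 2° permits. By 2° the markers are not both inside. ∎

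We define schedules $H^q_k$ on $\{1,\dots,k\}$, for $k\ge q$, by the recursion of the Tower of Hanoi. The schedule $H^q_q$ is the single set $\{1,\dots,q\}$, and

$$H^q_{k+1}=H^q_k,\ \{1,k+1\},\ \{2,k+1\},\ \dots,\ \{k,k+1\},\ H^q_k. \tag{2.2}$$

By induction, the length of $H^q_k$ is $(q+2)2^{k-q}-k-1$.

**LEMMA 2:** No evasion of $H^q_k$ starts with both markers in $\{1,\dots,k\}$.

**PROOF:** This is clear for $k=q$. Consider an evasion of $H^q_{k+1}$ which starts in $\{1,\dots,k+1\}$. To pass the first $H^q_k$, one marker, say the red, must rest at $k+1$. Afterwards the blue marker is at some $i\le k$.

The blue marker cannot move during the calls $\{j,k+1\}$, because $k+1$ is red. Hence the red marker must leave $k+1$ for some $j<i$ before $\{i,k+1\}$ is called. It cannot return, because $\{j,k+1\}$ is called only once. Both markers are therefore in $\{1,\dots,k\}$ when the second $H^q_k$ begins, contrary to the induction hypothesis. ∎

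## 3. PROOF OF CONVERGENCE

**THEOREM 1:** Let $W_1,\dots,W_m$ admit no evasion on $[0,m]$, and repeat it periodically. If $f$ is convex and continuously differentiable on $\mathbb R^n$, then $f(y^t)\to f^*$ for every sequence satisfying (2.1). If also $\nabla f$ is $L$-Lipschitz, then

$$f(y^{km})-f^*\le \frac{4Lmn^4}{k},\qquad k=1,2,\dots \tag{3.1}$$

In particular this holds for $H^q_n$, for which $m\le(q+2)2^{n-q}$.

**PROOF:** Write $g^t=\nabla f(y^t)$ and let $y^*$ be a minimizer. Number the points of one sweep $y^0,\dots,y^m$, and put $\gamma=\max_{0\le t\le m}\|g^t-g^m\|$. We first show that

$$f(y^m)-f^*\le n^2\gamma. \tag{3.2}$$

Let $\lambda$ be a real number at distance greater than $\gamma$ from every $g^m_i$. Colour $A_\lambda=\{i:g_i^m>\lambda\}$ red and the other indices blue. Then $g^t_a>g^t_b$ for all red $a$, blue $b$ and $0\le t\le m$. Put

$$K_t=\{a\text{ red}:y_a^t>0\}\cup\{b\text{ blue}:y_b^t<1\}.$$

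Condition 1° is immediate. If $K_t\cap W_t$ held a red $a$ and a blue $b$, a small transfer from $y_a$ to $y_b$ would lower $f$, contrary to (2.1). If it holds a red index, all blue coordinates in $W_t$ therefore equal 1. Their sum did not decrease at step $t$, so the red sum in $W_t$ did not increase, and it was positive before the step. The blue case is symmetric. Thus 2° holds.

By Lemma 1 and the hypothesis, $K_m$ cannot contain both colours. Either $y^m=0$ on $A_\lambda$ or $y^m=1$ off $A_\lambda$. In both cases $y^m(A_\lambda)\le y^*(A_\lambda)$. Since the coordinates of $y^m-y^*$ sum to zero,

$$f(y^m)-f^*\le g^m\cdot(y^m-y^*)=\int_{-\infty}^{\infty}\big[y^m(A_\lambda)-y^*(A_\lambda)\big]\,d\lambda .$$

The integrand is at most $n/2$, and it is positive on a set of measure at most $2n\gamma$. This gives (3.2).

Next, (2.1) implies $g^t\cdot(y^{t-1}-y^t)\ge0$, so that

$$f(y^{t-1})-f(y^t)\ \ge\ \beta_t:=f(y^{t-1})-f(y^t)-g^t\cdot(y^{t-1}-y^t)\ \ge\ 0 .$$

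Hence $\beta_t\to0$. If $(y',y)$ is a limit point of $(y^{t-1},y^t)$, the tangent plane of $f$ at $y$ supports $f$ at $y'$, and so $\nabla f(y')=\nabla f(y)$. By compactness $g^t-g^{t-1}\to0$, and (3.2) gives $f(y^t)\to f^*$.

For the rate we control the change of the gradient by the decrease of $f$, as is done in [5]. For a convex function on $\mathbb R^n$ with $L$-Lipschitz gradient, $\beta_t\ge\|g^t-g^{t-1}\|^2/(2L)$ [15, Theorem 2.1.5]. Put $\Delta_k=f(y^{km})-f^*$ and $C=2Lmn^4$. By (3.2) and the Cauchy–Schwarz inequality,

$$\Delta_k^2\le C(\Delta_{k-1}-\Delta_k).$$

Also $\gamma\le L\sqrt n$, so $\Delta_k\le C$ for $k\ge1$. As long as $\Delta_k>0$, it follows that

$$\frac1{\Delta_k}-\frac1{\Delta_{k-1}}\ge\frac1{C+\Delta_k}\ge\frac1{2C}.$$

Summation gives (3.1). The last assertion follows from Lemma 2. ∎

## 4. EXISTENCE OF LONG EVASIONS

Until Theorem 2, every $W_t$ is a pair and every pair is called infinitely often.

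A cloud $K$ on $[t_0,t]$ *touches* the index $i$ at step $\tau\in(t_0,t]$ if $i\in W_\tau$ and $W_\tau$ meets $K_\tau$. The index is *free* for $K$ if $K$ touches it but does not use it.

For a free index $i$, let $\tau(i)$ be the step of its last touch, and let $\chi(i)$ be the colour of the index of $K$ called with it at that step. Give $i$ the colour $\chi(i)$ and adjoin it to $K_\tau$ for $\tau(i)\le\tau\le t$. We denote the result by $K+i$. It is a cloud, because no later call of $i$ meets $K$. Its initial set is that of $K$.

Now take a set $U$ of at least three indices and a time $t$. For $\tau\ge t$, let $G_\tau$ be the graph on $U$ whose edges are the pairs not called in $(t,\tau]$. Let $t^+$ be the last $\tau$ at which $G_\tau$ has a vertex of degree at least two. Then $t<t^+<\infty$.

The graph $G_{t^+}$ is a matching with one edge added. It therefore has a component $X$ which is a path on three or four vertices. In $X$ fix a vertex $v_0$ with two neighbours $v_1,v_2$. All these objects depend only on $U$, $t$ and the schedule, and they have two properties:

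(4.1) Neither $\{v_0,v_1\}$ nor $\{v_0,v_2\}$ is called in $(t,t^+]$.

(4.2) Every pair with one index in $X$ and the other in $U\setminus X$ is called in $(t,t^+]$.

An evasion on $[t,t^+]$ is *simple of type* $(p,d,e)$ if $\{p,d\}$ is one of the two pairs in (4.1) and the markers move as follows. One rests at $p$ throughout. The other starts at $e$, moves to $d$ at the first call of $\{e,d\}$ if there is one, and otherwise rests. We allow $e=d$. A simple evasion is determined by its type and the colour of $p$. From (4.2) we obtain:

(4.3) A simple evasion touches every index of $U\setminus X$, and neither of its markers ends in $U\setminus X$.

**LEMMA 3:** Let $K$ be a cloud on $[t_0,t]$ for which every index of $X$ is free. There are a cloud $K'$, obtained from $K$ by adjoining some of $v_0,v_1,v_2$ as above, and a simple evasion on $[t,t^+]$ which can be joined to $K'$. Its type satisfies $e=d$ or $e\in K_t$.

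**PROOF:**

**CASE I** For some $v\in\{v_1,v_2\}$ we have $\chi(v)\ne\chi(v_0)$, and $\{v_0,v\}$ is not called in $(\max\{\tau(v_0),\tau(v)\},t]$.

The two last touches occur at different steps, since a touching pair contains an index of $K$. Adjoin first the index with the earlier last touch. This does not alter the last touch of the other, which we adjoin next. The final set now contains $v_0$ and $v$ with opposite colours. By (4.1) the markers may rest there until $t^+$.

**CASE II** There is no such $v$.

We first find $v\in\{v_1,v_2\}$ and two alternative enlargements of $K$. The first is to have $v_0$ in its final set and not use $v$. The second is to have $v$ in its final set and not use $v_0$. The colour of $v_0$ in the first is to equal that of $v$ in the second.

If $\chi(v)=\chi(v_0)$ for some $v\in\{v_1,v_2\}$, take $K+v_0$ and $K+v$. Otherwise $\chi(v_1)=\chi(v_2)\ne\chi(v_0)$. Since Case I fails, $\{v_0,v_1\}$ was then called after both $\tau(v_0)$ and $\tau(v_1)$. The last touch of $v_0$ by $K+v_1$ is therefore made by $v_1$. So we may take $v=v_2$ and the clouds $(K+v_1)+v_0$ and $K+v_2$.

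Say the common colour is red, and choose a blue $e\in K_t$. Let $d$ be whichever of $v_0,v$ is first called with $e$ after time $t$, and let $p$ be the other. Take for $K'$ the enlargement which contains $p$. It does not use $d$, so we may colour $d$ blue.

Let the red marker rest at $p$, and let the blue marker move from $e$ to $d$ when that pair is called. The pair $\{e,p\}$ is not called before this move, and $\{d,p\}$ is not called in $(t,t^+]$. This is the required evasion. ∎

**Definition:** An *opening* for $U$ is an evasion which uses at most three indices, none in $U$, and touches every index of $U$. A cloud *extends* an opening $E$ if it starts at the same time with the same set, lasts at least as long, and contains $E_\tau$, with its colours, at every time $\tau$ of $E$.

An extension touches every index which $E$ touches. The next lemma leads from any extension to one of a bounded number of new openings. This bound is what allows us to forget the past.

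**LEMMA 4:** Let $E$ be an opening for $U$, where $|U|\ge8$, and let $t$ be no earlier than the end of $E$. There are a set $U'\subset U$ with $|U\setminus U'|\le8$, and a list of at most 56 openings for $U'$, all beginning at $t^+$, with the following property.

Let $K$ extend $E$, end at $t$, and use only indices of $E$ and of $U'$. Then $K$ can be enlarged and prolonged to an extension of $E$ which ends at $t^+$, and to which an opening of the list can be joined. The enlargement, prolongation and opening together use at most six new indices, all in $U\setminus U'$.

**PROOF:** Form $t^+$, $X$ and $v_0,v_1,v_2$ from $(U,t)$. In the same way form $t^{++}$, $X'$ and $v'_0,v'_1,v'_2$ from $(U\setminus X,t^+)$. Put $U'=U\setminus(X\cup X')$.

The list consists of the simple evasions on $[t^+,t^{++}]$ whose type $(p,d,e)$ has $e=d$, or $e\in\{v_0,v_1,v_2\}$, or $e$ an index of $E$. There are four choices of $(p,d)$, two of the colour of $p$, and at most seven of $e$, hence at most 56 in all. By (4.3) each is an opening for $U'$.

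All indices of $X\cup X'$ are free for $K$. Apply Lemma 3 with $X$ and join. We obtain an extension of $E$ ending at $t^+$. By (4.3), its final set contains only indices of $E$ or of $\{v_0,v_1,v_2\}$. The indices of $X'$ are still free for it. A second application of Lemma 3, with $X'$, supplies an opening in the list. ∎

Let $T_0\le T_1\le\cdots$ be times such that, for each $j$, the calls in $(T_j,T_{j+1}]$ involve at most $q$ indices. A colouring of $U$ *carries* $E$ to time $T$ if some extension of $E$ lasts at least until $T$, uses only indices of $E$ and of $U$, and gives those of $U$ the assigned colours. Put $\theta=127/128$.

**LEMMA 5:** Let $h,j,r$ be nonnegative integers and let $|U|\ge q+8r$. Let $E$ be an opening for $U$ which ends no earlier than $T_j$. Then a uniformly random colouring of $U$ fails to carry $E$ to time $T_{j+2^h-1}$ with probability at most $2^{13h}\theta^r$.

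**PROOF:** We use induction on $h$, for all $j,r,U,E$ at once. For $h=0$ the opening itself suffices. Assume the assertion for $h$, and let $t$ be the later of $T_{j+2^h-1}$ and the end of $E$.

Put $U_0=U$. For $i=1,\dots,r$ apply Lemma 4 to $(E,U_{i-1},t)$, obtaining a set $U_i$ and a list $\mathcal L_i$. Then $|U_i|\ge q+8(r-i)$. Neither $U_i$ nor $\mathcal L_i$ depends on the colouring.

The openings in $\mathcal L_i$ begin, and hence end, no earlier than $T_{j+2^h}$. This is clear if $t\ge T_{j+2^h}$. Otherwise the calls in $(t,T_{j+2^h}]$ involve at most $q$ indices. Some index of $U_{i-1}$ is not among them, and it still has degree at least two at time $T_{j+2^h}$. Thus $t^+\ge T_{j+2^h}$.

Let $F_i$ be the event that the colouring of $U_i$ fails to carry $E$ to $t$, or fails to carry some member of $\mathcal L_i$ to $T_{j+2^{h+1}-1}$. It depends only on the colours in $U_i$. By the induction hypothesis,

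$$\Pr(F_i)\le57\cdot2^{13h}\theta^{r-i}. \tag{4.4}$$

When $F_i$ does not occur, select a cloud which carries $E$ to $t$ and cut it off at $t$. Apply Lemma 4 to it, making all choices by a fixed rule which sees only the colours in $U_i$. The result prescribes colours for at most six indices of $U_{i-1}\setminus U_i$.

Let $D_i$ be the event that $F_i$ does not occur and that the random colouring violates this prescription. It depends only on the colours in $U_{i-1}$, and

$$\Pr(D_i\mid\text{the colours in }U_i)\le\rho:=63/64. \tag{4.5}$$

Suppose that for some $i$ neither $F_i$ nor $D_i$ occurs. Then an extension of $E$, consistent with the colouring, reaches the start of an opening in $\mathcal L_i$. The colouring carries this opening to $T_{j+2^{h+1}-1}$. Joining the two clouds carries $E$ to that time.

Failure therefore implies either $D_1\cap\dots\cap D_r$, or $D_1\cap\dots\cap D_{i-1}\cap F_i$ for some $i$. To bound the latter, reveal the colours in $U_i$ first, then the remaining ones in $U_{i-1}$, then those in $U_{i-2}$, and so on. By (4.5) its probability is at most $\rho^{i-1}\Pr(F_i)$. Likewise the former has probability at most $\rho^r$. Since $\theta-\rho=1/128$, the probability of failure is at most

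$$\rho^r+57\cdot2^{13h}\sum_{i=1}^r\rho^{i-1}\theta^{r-i}\ \le\ (1+57\cdot128)\,2^{13h}\theta^r\ \le\ 2^{13(h+1)}\theta^r .\qquad∎$$

We return to working sets of size at most $q$. A colouring of all the indices is *balanced* if exactly $\lfloor n/2\rfloor$ of them are blue.

**THEOREM 2:** Let $W_1,\dots,W_N$ have size at most $q$, where $1\le N\le2^{c(n-q)}/n$. Then there is an evasion on $[0,N]$ consistent with a balanced colouring.

**PROOF:** We build a schedule of pairs. It begins with $\{1,3\},\dots,\{1,n\}$, ending at time $T_0$. For $j=1,\dots,N$ it continues with a copy of $H^2_{|W_j|}$ on the indices of $W_j$, ending at time $T_j$. The copy is empty if $|W_j|\le1$. Thereafter it calls all pairs cyclically, with one call in each interval $(T_j,T_{j+1}]$.

A red marker resting at 1 and a blue marker resting at 2 form an opening for $U=\{3,\dots,n\}$ on $[0,T_0]$. Put $r=\lfloor(n-q-2)/8\rfloor$, which is nonnegative because $N\ge1$. Let $h$ be least with $2^h-1\ge N$, so that $2^h\le2N$. Note that $r\ge(n-q-9)/8$ and $13c\ln2<1/1024$. By Lemma 5, a random colouring fails to carry the opening to $T_N$ with probability at most

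$$(2N)^{13}e^{-r/128}\le\Big(\frac2n\Big)^{13}2^{13c(n-q)}e^{-(n-q-9)/1024}\le2\Big(\frac2n\Big)^{13}<\frac1n .$$

The colouring is balanced with probability at least $1/(n-1)$, since $\lfloor(n-2)/2\rfloor$ is a most likely number of blue indices in $U$. Hence some balanced colouring carries the opening to $T_N$. By Lemma 1 it admits an evasion of the schedule of pairs up to that time.

Observe this evasion at the times $T_0,\dots,T_N$. By Lemma 2 the markers are not both in $W_j$ at time $T_{j-1}$. Until $T_j$, a marker outside $W_j$ rests and a marker inside remains inside. The observed positions form an evasion of $W_1,\dots,W_N$. ∎

## 5. CONSTRUCTION OF THE FUNCTION

Let $1\le N\le\infty$. Suppose that we are given a balanced colouring, with red set $A$ and blue set $B$, and an evasion $(a_t,b_t)\in A\times B$ lasting $N$ steps. Make the isometric change of variables

$$u_i=y_i\quad(i\in A),\qquad u_i=1-y_i\quad(i\in B).$$

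Then $S=\{u\in[0,1]^n:u(A)=u(B)\}$. We write $\sigma(u)=u(A)$ and regard $u_i$ as a mass at $i$. The starting point $u^0$ has unit masses at $a_0$ and $b_0$ and no others.

We first prescribe the iterates, and then find a function which produces them.

An *exchange* on $W$ with positive weights $w_1,\dots,w_n$ has two parts. It first *cancels* the mass

$$\mu=\min\{u(A\cap W),\,u(B\cap W)\}$$

from each of $A\cap W$ and $B\cap W$, in proportion to the masses present. It then *spreads* what remains in each of these two sets over that set, in proportion to the weights.

Let $u^t$ arise from $u^{t-1}$ by an exchange on $W_t$. These points lie in $S$, since $u(A)=u(B)\le1$ throughout. At step 1 we have $\mu=0$.

Phase 0 begins at step 1, and a new phase begins at every step with $\mu>0$. Phase $j$ will use a single weight vector $w^j$. The iterates produced in phase $j$ have a common value $\sigma_j$ of $\sigma$, and $1=\sigma_0>\sigma_1>\cdots$.

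**LEMMA 6:** The weights can be chosen so that $\sigma_j>1/2$ for all $j$.

**PROOF:** Suppose that the earlier weights have been chosen and that phase $j$ begins at step $t+1$. The set of positive coordinates after each step of the phase does not depend on $w^j$. Hence the length of the phase is known before $w^j$ is chosen. If no further phase follows, take all weights equal to 1. Otherwise let $t'$ be the last step of the phase.

Say that $a_t$ is reached at time $t$. Say that a red index is reached at step $\tau>t$ if it lies in $W_\tau$ together with a red index reached before $\tau$. The evasion shows that $a_{t'}$ is reached by time $t'$. Tracing backward, we find distinct red indices

$$a_t=i_0,\ i_1,\ \dots,\ i_l=a_{t'},$$

first reached at times $t=\tau_0<\tau_1<\dots<\tau_l\le t'$, with $i_{k-1},i_k\in W_{\tau_k}$.

Give $i_k$ the weight $\Lambda^{k+1}$ and the other red indices the weight 1. A call containing $i_{k-1}$ at a step in $(\tau_{k-1},\tau_k)$ contains none of $i_k,\dots,i_l$, for otherwise one of them would be reached earlier. For the same reason $W_{\tau_k}$ contains none of $i_{k+1},\dots,i_l$. Also $i_l$ has the greatest red weight.

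Spreading is a linear map which preserves nonnegativity and total mass. As $\Lambda\to\infty$, the spreadings of the phase thus move all but a vanishing fraction of the mass at $a_t$ along $i_0,i_1,\dots$ to $a_{t'}$. Choose the blue weights in the same way. Take $\Lambda$ so large that, of unit masses at $a_t$ and $b_t$, a total of at most $2^{-j-2}$ fails to arrive at $a_{t'}$ and $b_{t'}$.

Let $R$ be the total mass away from the two markers, and consider $1-\sigma+R$. It is zero at the start. The cancellation which opens a phase lowers $\sigma$ by $\mu$. It lowers $R$ by at least $\mu$, because one marker is outside the called set. So it does not increase $1-\sigma+R$. The spreadings of a completed phase $j$ increase this quantity by at most $2^{-j-2}$ in all. Therefore

$$1-\sigma_j\le\sum_{i<j}2^{-i-2}<\tfrac12 .\qquad∎$$

The slowly decreasing value of $\sigma$ can now serve as a clock, which tells a single function what weights to apply.

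**THEOREM 3:** Suppose that an evasion consistent with a balanced colouring lasts $N$ steps, $1\le N\le\infty$. Then there are a convex $f\in C^\infty(\mathbb R^n)$ with 1-Lipschitz gradient and a point $y^0\in S$ such that each of the first $N$ problems (2.1) has a unique solution, and

$$\tfrac12<f(y^t)-f^*\le2\qquad\text{for every integer } 0\le t\le N .$$

If $N$ is finite, $f$ is strictly convex.

**PROOF:** Take the weights of Lemma 6. Put $\sigma_{-1}=+\infty$, and if there is a last phase $J$, put $\sigma_{J+1}=-\infty$. For each phase choose $\zeta_j\in C^\infty(\mathbb R)$, positive on $(\sigma_{j+1},\sigma_{j-1})$ and zero elsewhere. Define

$$\psi_j(u)=\sum_i\frac{u_i^2}{w^j_i},\qquad \phi_j(u)=\zeta_j(\sigma(u))^2\,\psi_j(u).$$

For a direction $z$, write $s=z(A)$ and suppress $j$. The second derivative of $\phi$ along $z$ is

$$\sum_i\frac2{w_i}\Big[\zeta^2z_i^2+4\zeta\zeta's\,u_iz_i+(\zeta'^2+\zeta\zeta'')s^2u_i^2\Big].$$

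Now $4|\zeta\zeta's\,u_iz_i|\le\frac12\zeta^2z_i^2+8\zeta'^2s^2u_i^2$. Hence there are constants $C_j$ such that

$$z^T\nabla^2\phi_j(u)\,z\ \ge\ \zeta_j(\sigma(u))^2\,\psi_j(z)-C_j\,z(A)^2\qquad\text{for }\|u\|\le2\sqrt n. \tag{5.1}$$

Two auxiliary functions take care of the region far from the cube. Let $\kappa$ be smooth, equal to 1 for $\|u\|\le2\sqrt n$ and to 0 for $\|u\|\ge3\sqrt n$. Let $\Omega(u)=\omega(\|u\|)$, where $\omega$ is smooth, vanishes on $(-\infty,\sqrt n]$, and has $0<\omega''\le1$ on $(\sqrt n,\infty)$. Then $\Omega$ is convex and vanishes on the cube. Its Hessian has norm at most 1 and is positive definite for $\|u\|>\sqrt n$. With $\varepsilon=1/(4n)$, set

$$f=\sigma+\varepsilon\sigma^2+\varepsilon\Omega+\Phi,\qquad \Phi=\sum_j\eta_j\,\kappa\,\phi_j .$$

Each $\kappa\phi_j$ is smooth with compact support. We may therefore choose the numbers $\eta_j>0$ so small that:

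(a) the series and each of its derivatives converge uniformly, with $|\Phi|\le1/2$ and $\|\nabla^2\Phi\|\le1/4$;

(b) $\sum_j\eta_jC_j\le\varepsilon$;

(c) $\varepsilon\nabla^2\Omega+\nabla^2\Phi$ is positive definite for $2\sqrt n\le\|u\|\le3\sqrt n$;

(d) $\eta_j\,|(\zeta_j^2)'(\sigma_j)|\,\psi_j(u)\le1$ on the cube, for every $j$.

By (a), $f$ is smooth and $\|\nabla^2f\|\le2\varepsilon n+\varepsilon+1/4\le1$. For $\|u\|\ge2\sqrt n$ its Hessian is positive definite, by (c) and the support of $\kappa$. For $\|u\|\le2\sqrt n$, (5.1) and (b) give

$$z^T\nabla^2f(u)\,z\ \ge\ \sum_j\eta_j\,\zeta_j(\sigma(u))^2\,\psi_j(z). \tag{5.2}$$

Thus $f$ is convex. If $N$ is finite, the intervals $(\sigma_{j+1},\sigma_{j-1})$ cover the line, so $f$ is strictly convex.

On $S$ we have $\sigma\le f\le\sigma+\varepsilon\sigma^2+1/2$ and $f(0)=0$. Hence $f^*=0$, and Lemma 6 gives $1/2<f(u^t)\le2$.

It remains to show that $u=u^t$ is the unique solution of (2.1). It is feasible for that problem. Let step $t$ belong to phase $j$. For $k\ne j$ we have $\zeta_k(\sigma_j)=0$, so $\nabla\phi_k(u)=0$. Consequently

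$$\nabla f(u)\cdot z=\Gamma\,z(A)+2\eta_j\,\zeta_j(\sigma_j)^2\sum_i\frac{u_iz_i}{w^j_i}, \tag{5.3}$$

where $\Gamma=1+2\varepsilon\sigma_j+\eta_j(\zeta_j^2)'(\sigma_j)\psi_j(u)\ge0$ by (d).

A feasible direction $z$ is supported on $W_t$ and has $z(A)=z(B)$. After an exchange, $u$ vanishes on one of $A\cap W_t$ and $B\cap W_t$, which may be empty. On that set $z\ge0$, and hence $z(A)=z(B)\ge0$. Moreover $u_i/w^j_i$ is a nonnegative constant on each of the two sets. Both terms of (5.3) are therefore nonnegative, and $u$ is a minimizer. It is the only one, because $f$ is convex and, by (5.2), has positive definite Hessian at $u$. ∎

## 6. THE LOWER BOUNDS

**THEOREM 4:** Let $W_1,\dots,W_N$ be any sets of size at most $q$, where $1\le N\le2^{c(n-q)}/n$. There are a strictly convex $f\in C^\infty(\mathbb R^n)$ with 1-Lipschitz gradient and a point $y^0\in S$ for which the iteration (2.1) satisfies

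$$f(y^0)-f^*\le2,\qquad f(y^N)-f^*>\tfrac12 .$$

**PROOF:** Apply Theorem 3 to the evasion of Theorem 2. ∎

**THEOREM 5:** Let a schedule of sets of size at most $q$ have period $m\le2^{c(n-q)}/n^3$. There are a convex $f\in C^\infty(\mathbb R^n)$ with 1-Lipschitz gradient and a point $y^0\in S$ such that every problem (2.1) has a unique solution and

$$\tfrac12<f(y^t)-f^*\le2\qquad\text{for all }t .$$

For each finite $N$, the same inequalities hold for $t\le N$ with a strictly convex such $f$.

**PROOF:** Theorem 2 gives an evasion lasting $mn^2$ steps. At two of the times $0,m,\dots,n^2m$ the markers have the same positions. The part between these times can be shifted to time 0 and repeated forever. Apply Theorem 3 to this infinite evasion, or to its first $N$ steps. ∎

Let $N(n,q)$ be the least positive length of a schedule, with sets of size at most $q$, which guarantees $f(y^N)-f^*\le1/2$ from every start, for every convex $f$ on $\mathbb R^n$ with 1-Lipschitz gradient. Let $P(n,q)$ be the least period of a schedule of such sets which guarantees $f(y^t)\to f^*$ from every start, for every continuously differentiable convex $f$ on $\mathbb R^n$.

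**THEOREM 6:** For $n\ge3$ and $2\le q\le n$,

$$\frac{2^{c(n-q)}}{n}<N(n,q)\le8n^4(q+2)^2\,4^{\,n-q},\qquad \frac{2^{c(n-q)}}{n^3}<P(n,q)\le(q+2)\,2^{\,n-q}.$$

**PROOF:** The lower bounds are Theorems 4 and 5. The upper bounds follow from Theorem 1 for $H^q_n$, with $k=8mn^4$ in (3.1). ∎

For pairs, which are the block shifts of [1], both quantities are $2^{\Theta(n)}$. They remain so when each step may minimize over 99 per cent of the coordinates.

**REMARK:** The functions above are easy for random pairs, by an argument of the kind used in [10]. Let $\Delta=f(y)-f^*\le2$, and let $y^*$ be a minimizer. Write $y^*-y$ as a sum of transfers $z^{ij}$, at most one for each pair, from coordinates which must fall to coordinates which must rise. Then $y+z^{ij}\in S$ and $\sum\|z^{ij}\|^2\le\|y^*-y\|^2\le n$.

An exact step on $\{i,j\}$ does at least as well as the step $\alpha z^{ij}$ with $\alpha=\Delta/n$. The decreases, summed over all pairs, are therefore at least $\alpha\Delta-\alpha^2n/2=\Delta^2/(2n)$. A uniformly drawn pair thus gains at least $\Delta^2/n^3$ in expectation. By Jensen's inequality, the expected error after $t$ independent draws is at most $n^3/t$.

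**REMARK:** The constant $c$ has not been optimized, and Theorem 4 has content only when $n-q\ge10^4\log_2n$. The true base of the exponential is not determined here. The lower bounds use the exactness of the steps and the upper bounds on the increments. The functions depend on the schedule, are not quadratic, and have no uniform modulus of strong convexity. Whether an exponential bound holds for quadratic functions is left open.
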